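# Semi-Supervised Learning of Sparse Gaussian Kernel Expansions Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the strategy of building features from unlabeled data and then fitting the labels with Lasso. The targets are combinations of $q$ Gaussian kernel functions on $\mathbb R^d$, with arbitrary real coefficients and arbitrary centers in a given ball. Neither the centers nor the clusters of the data need be separated.

Suppose the marginal distribution is known and equals Gaussian noise added to a mixture of $K$ pieces, each strongly log-concave at the noise scale or contained in a small ball. From Laplacian eigenfunctions we build a dictionary in which every target has, to any fixed relative accuracy, a representation of $\ell_1$ norm $\sqrt K\,d^{O(\log q)}$. Lasso then needs $K\,d^{O(\log q)}$ labels, up to logarithmic factors. For a mixture of $K$ arbitrary Gaussians, $K\,d\,q^{O(\log q)}$ labels suffice in the same sense.

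The dictionaries are overcomplete and have size exponential in $d$. We show that giving up either property forces an $\ell_1$ norm exponential in $\min(q,d)$.

## 1. Introduction

Unlabeled data can reduce the need for labels by revealing features in which the target is sparse. Sinha and Belkin (2009) made this precise under the cluster assumption. Each well separated cluster is represented by one eigenfunction of the Gaussian kernel operator. The regression function is a combination of a few such eigenfunctions, and Lasso (Tibshirani 1996) identifies them. Their analysis needs an eigengap and a separation of about $\sqrt d$ kernel bandwidths. They also report that the method did worst on classes with nearby means.

Does the strategy depend on separation? For an isotropic Gaussian cluster the representative eigenfunction is itself a Gaussian bump (Shi, Belkin, and Yu 2008). We therefore ask the question for signed combinations of $q$ bumps that may overlap arbitrarily. The difficulty is cancellation. After normalization, $q$ nearby bumps can imitate a derivative of order $q-1$ in any direction, and such a function may have exponentially small correlation with every bump.

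We show that separation can be removed at a quasi-polynomial cost. The result covers overlapping non-Gaussian clusters and noisy manifolds, provided that the data contain Gaussian noise and the marginal is known. It needs no eigengap and no bound on the coefficients. The main step is an inequality that holds for every noisy marginal. After conditioning on half of the noise in a suitable basis, a $q$-term expansion becomes a single complex exponential times a function whose Dirichlet energy is at most $\log q$ on average. Only the bottom of a Laplacian spectrum is then needed.

Earlier guarantees for Lasso over translates of a kernel assume a minimum distance between centers (Poon, Keriven, and Peyré 2018; Butucea et al. 2022). Results without separation are known on the line, for positive weights (Schiebinger, Robeva, and Recht 2015) and for sparse Fourier sums (Chen et al. 2016).

The closest general result is due to Kelner et al. (2023), who ask which ill-conditioned feature families admit small dictionaries. For $n$ arbitrary features they obtain exact representations of small $\ell_1$ norm with $O(n^{q-1/2})$ elements. A grid of centers has $n\ge 2^d$, so this is exponential in $qd$, as is exhaustive search. Our representations are approximate, but for fixed accuracy and cluster parameters the exponent drops from $qd$ to $d\,\mathrm{polylog}(q)$. We know of no earlier dictionary of this size whose $\ell_1$ bound is subexponential in $\min(q,d)$.

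Section 2 describes the framework and the algorithm, and Section 3 analyzes them. Section 4 shows that simpler dictionaries fail, and Section 5 concludes. Proofs are in the Appendix.

## 2. Learning Framework

### 2.1 Outline

Let $k(z,x)=\exp(-|x-z|^2/2\omega^2)$ and
$$\mathcal F=\Big\{\sum_{j=1}^q\beta_jk(z_j,\cdot):\ \beta_j\in\mathbb R,\ |z_j|\le R\Big\}.$$
We receive $l$ independent labeled examples $(x,y)$ with $x\sim P$ and $|y|\le1$. Put $\eta(x)=\mathbb E[y\mid x]$. The goal is to approximate $\eta$ in $L^2(P)$ nearly as well as the best member of $\mathcal F$. We treat $P$ as known, which is the limit of unlimited unlabeled data. Corollary 2 allows an estimate in its place.

**Assumption 1.** *$P$ is the law of $X_0+\sigma\xi$, where $\sigma>0$, $X_0$ has an arbitrary law $P_0$, and $\xi$ is an independent standard Gaussian vector.*

For a set $\mathcal D$ of functions, let $\|g\|_{\mathcal D}$ be the least $\ell_1$ norm of coefficients expressing $g$ in terms of $\mathcal D$. We call a set $\mathcal D$ of real functions of $L^2(P)$ norm at most one an **$(\epsilon,B)$-dictionary** if every $f\in\mathcal F$ has an approximation $\tilde f$ with
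$$\|f-\tilde f\|_P\le\epsilon\|f\|_P,\qquad \|\tilde f\|_{\mathcal D}\le B\|f\|_P .$$
This is an approximate form of the $\ell_1$-representations of Kelner et al. (2023).

Our strategy is as follows:

1. Remove half of the noise from the marginal.
2. Tilt the result exponentially in many directions, and keep the low Laplacian eigenfunctions of each tilt.
3. Modulate these by complex exponentials and carry them back to the data space.
4. Run Lasso on the labels.

### 2.2 Algorithm

Throughout, $0<\epsilon<1$, $\gamma=N(0,I_d)$, $w\cdot u=\sum_iw_iu_i$ and $\langle g,g'\rangle=\int g\overline{g'}$. Set
$$\lambda=24\,\epsilon^{-2}\log(eq),\qquad R_1=R/\omega+q .$$

**Normalization.** Let $Z=\int k(0,x)^2dP$, $\kappa=\omega^2/(\omega^2+2\sigma^2)$ and $\tau^2=\kappa\sigma^2/2$. If $X\sim k(0,\cdot)^2P/Z$, completing the square shows that $X/\tau$ has the law of
$$U+V,\qquad U=U_0+\xi,\qquad U_0=\sqrt{2\kappa}\,X_0'/\sigma. \tag{1}$$
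Here $\xi,V\sim\gamma$, the law of $X_0'$ is proportional to $e^{-|x|^2/(\omega^2+2\sigma^2)}P_0$, and the three are independent. Let $\nu$ be the law of $U$. It is determined by $P,\sigma,\omega$ and has all exponential moments. The map
$$(Jh)(x)=Z^{-1/2}k(0,x)\,h(x/\tau)$$
is an isometry from $L^2$ of the law of $U+V$ onto $L^2(P)$. Every nonzero $f\in\mathcal F$ equals $Jh$ for some
$$h=\sum_j c_je_j,\qquad e_j(u)=e^{a_j\cdot u},\qquad a_j=\tau z_j/\omega^2. \tag{2}$$
The sum has at most $q$ terms, the $a_j$ are distinct, the $c_j$ are real and nonzero, and $|a_j|\le R/\omega$.

**Eigenfunctions.** For $\mu\in\{\nu,\gamma\}$ and $w\in\mathbb C^d$, let $\mu_w$ be the probability measure proportional to $|e^{w\cdot u}|^2\mu$. Its Laplacian is the self-adjoint operator of the form $\int|\nabla G|^2d\mu_w$ on $H^1(\mu_w)$, as in (Belkin and Niyogi 2004). Fix a 1-net $\mathcal W$ of the ball of radius $R_1$ in $\mathbb C^d$, with $|\mathcal W|\le(3R_1)^{2d}$. Let $\mathcal A_\mu$ consist of the unit vectors
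$$e^{w\cdot u}\varphi(u)\big/\|e^{w\cdot u}\|_\mu , \tag{3}$$
where $w\in\mathcal W$ and $\varphi$ runs over orthonormal eigenfunctions of the Laplacian of $\mu_w$ with eigenvalue at most $\lambda$.

For $\mu=\gamma$ the $\varphi$ are shifted Hermite polynomials, at most $(d+1)^\lambda$ for each $w$. For $\mu=\nu$, let $N$ be the largest rank, over $w\in\mathcal W$, of the spectral projection onto $[0,\lambda]$. The construction requires $N<\infty$, and Section 3.4 bounds $N$.

**Extension.** For $\phi\in\mathcal A_\nu$ and $\psi\in\mathcal A_\gamma$, define
$$(\phi\star\psi)(x)=\mathbb E[\phi(U)\psi(V)\mid U+V=x]=\frac{\int\phi(u)\psi(x-u)e^{-|x-u|^2/2}d\nu(u)}{\int e^{-|x-u|^2/2}d\nu(u)}. \tag{4}$$
This plays the role of a Nyström extension. The dictionary $\mathcal D$ consists of the real and imaginary parts of all $J(\phi\star\psi)$. Each has norm at most one.

**Fitting.** Write $f_\alpha=\sum_{D\in\mathcal D}\alpha_DD$. As in (Bellec et al. 2018), we take the quadratic term of the Lasso from the marginal:
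$$\hat\alpha\in\arg\min_{\|\alpha\|_1\le B}\ \|f_\alpha\|_P^2-2\sum_D\alpha_D\hat c_D. \tag{5}$$

---

**Algorithm**

**Input:** $P$, $\{(x_i,y_i)\}_{i=1}^l$

**Parameters:** $\sigma,\omega,q,R,\epsilon,B,\delta$

1. Form $\mathcal A_\nu$ and $\mathcal A_\gamma$ by Equation 3.
2. Form $\mathcal D$ by Equation 4.
3. Split the labeled data into $\lceil8\log(|\mathcal D|/\delta)\rceil$ equal blocks, discarding any remainder. Let $\hat c_D$ be the median of the block averages of $yD(x)$.
4. Solve Equation 5 and return $\hat f=f_{\hat\alpha}$. For classification, predict $\mathrm{sign}\,\hat f(x)$.

---

## 3. Analysis

Besides textbook facts, we use one published result. Call a probability measure *strongly log-concave at scale $s$* if it has a density $e^{-\Psi}$ with $\Psi(x)-|x|^2/2s^2$ convex.

**Theorem 1** (Caffarelli 2000). *A measure on $\mathbb R^d$ that is strongly log-concave at scale $s$ is the image of $\gamma$ under an $s$-Lipschitz map.*

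### 3.1 Overview

The analysis has three steps.

1. *Localization.* We replace the variable $V$ in $h(U+V)$ by a complex Gaussian variable, using the transform of Bargmann (1961). The resulting random function of $U$ is close to an eigenfunction of the gradient.
2. *Assembly.* The same holds with $U$ and $V$ exchanged. Since $h(u+v)$ has rank at most $q$, the two statements combine at a cost polynomial in $q$.
3. *Counting.* Noisy clusters and manifolds have few small Laplacian eigenvalues, and tilting preserves this.

The first step uses entropy as a budget for the variance removed by conditioning. That idea comes from quantum de Finetti arguments (Brandão and Harrow 2013) and from stochastic localization (Eldan 2020). Here the entropy is that of a $q\times q$ matrix, so it is at most $\log q$ however large the coefficients are.

### 3.2 Localization

Fix $h$ as in Equation 2, and let $L$ be the complex span of the $e_j$. For $g\in L$ and $\mu\in\{\nu,\gamma\}$, define
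$$v_\mu(g)=\min_{w\in\mathbb C^d}\|\nabla g-wg\|_\mu^2 .$$
For $g\ne0$ the minimizer is $w(g)=\langle\nabla g,g\rangle_\mu/\|g\|_\mu^2$, and
$$\|\nabla g-wg\|_\mu^2=v_\mu(g)+|w-w(g)|^2\|g\|_\mu^2. \tag{6}$$

**Lemma 1.** *Every nonzero $g\in L$ satisfies $|w(g)|\le R_1$.*

Let $\zeta$ be a standard complex Gaussian vector, so that $\mathbb E|\zeta_i|^2=1$, and put
$$g_\zeta=\sum_jc_j\,e^{|a_j|^2/2+a_j\cdot\zeta}\,e_j .$$

**Lemma 2.** *Let $U_0$ be any random vector with all exponential moments, and let $\nu$ be the law of $U=U_0+\xi$. Then*
$$\mathbb E\,v_\nu(g_\zeta)\le\log q\cdot\mathbb E\,h(U+V)^2 .$$

The factor $\log q$ does not depend on the dimension, on $U_0$, or on the distances between the $a_j$.

### 3.3 Sparse Representation

Call a finite set $\mathcal A$ of unit vectors in $L^2(\mu)$ **$b$-adequate** if every $g\in L$ has an approximation $\tilde g$ with
$$\|\tilde g\|_{\mathcal A}\le b\|g\|_\mu,\qquad \|g-\tilde g\|_\mu^2\le\frac2\lambda\big(v_\mu(g)+\|g\|_\mu^2\big).$$

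**Lemma 3.** *Let $\mathcal A\subset L^2(\nu)$ be $b$-adequate and $\mathcal A'\subset L^2(\gamma)$ be $b'$-adequate. If $\mathbb E\,h(U+V)^2=1$, then $h$ is within $L^2$ distance $\epsilon$ of a real combination of the real and imaginary parts of $\{\phi\star\psi:\phi\in\mathcal A,\psi\in\mathcal A'\}$ whose coefficients have $\ell_1$ norm at most $17q^{3/2}\epsilon^{-2}bb'$.*

Applying this to the sets in Equation 3 gives the main result.

**Theorem 2.** *Under Assumption 1, if $N<\infty$, then $\mathcal D$ is an $(\epsilon,B)$-dictionary with*
$$B=17\,q^{3/2}\epsilon^{-2}\sqrt{N(d+1)^\lambda},\qquad|\mathcal D|\le2(3R_1)^{4d}N(d+1)^\lambda .$$

### 3.4 Clusters and Manifolds

**Assumption 2.** *For some $s\ge1$, $P_0$ is a mixture of $K$ measures. Each is either strongly log-concave at scale $s\sigma$ or supported in a ball of radius $\sigma/2$.*

The pieces may overlap and their weights are arbitrary. The second alternative includes every distribution on a set, such as a manifold, that is covered by $K$ balls of radius $\sigma/2$.

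**Lemma 4.** *Under Assumptions 1 and 2, $N\le K(2d+1)^{3s^2\lambda}$.*

The proof combines spectral comparison under Lipschitz maps (Milman 2018) with the usual eigenvalue bound for mixtures (Ge, Lee, and Risteski 2018).

For Gaussian clusters, a different choice in Lemma 3 removes the dimension from $B$.

**Theorem 3.** *Let $P$ be a mixture of $K$ Gaussians with arbitrary weights, means and nonsingular covariances. There is an $(\epsilon,B)$-dictionary $\mathcal D$ with*
$$B=17\sqrt K\,q^{3/2}\epsilon^{-2}(eq)^\lambda,\qquad \log|\mathcal D|=O\big(\log K+d\lambda\log(eq)+d\log(2+R/\omega)\big).$$
*Its elements are multiples of $\pi_i(x)\,k(z,x)\cos(t\cdot x+\theta)$, where $z,t\in\mathbb R^d$ and $\pi_i(x)$ is the posterior probability of the $i$-th component.*

### 3.5 Number of Labels

**Theorem 4.** *Let $\mathcal D$ be a finite $(\epsilon,B)$-dictionary, let $0<\delta<1$, and let*
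$$l\ge\lceil64B^2\epsilon^{-4}\rceil\,\lceil8\log(|\mathcal D|/\delta)\rceil .$$
*With probability at least $1-\delta$, steps 3 and 4 of the algorithm return $\hat f$ with*
$$\|\hat f-\eta\|_P\le\inf_{f\in\mathcal F}\|f-\eta\|_P+2\epsilon. \tag{7}$$
*For labels in $\{-1,1\}$, the error of $\mathrm{sign}\,\hat f$ exceeds the Bayes error by at most the right side of Equation 7.*

Substituting Theorem 2 with Lemma 4, or Theorem 3, gives the following bounds.

**Corollary 1.** *Let $\Lambda=\log(K(2+R/\omega)/\delta)$. Equation 7 holds with probability at least $1-\delta$ using*

1. *$K\,(2d)^{O(s^2\epsilon^{-2}\log(eq))}\Lambda$ labels, under Assumptions 1 and 2;*
2. *$K\,d\,(eq)^{O(\epsilon^{-2}\log(eq))}\Lambda$ labels, for a mixture of $K$ nondegenerate Gaussians.*

Against bounded competitors, an estimate of the marginal is enough.

**Corollary 2.** *Let $\hat P$ be chosen independently of the labeled data and have a finite $(\epsilon,B)$-dictionary, with $l$ as in Theorem 4. Suppose its total variation distance from $P$ is at most $\min(\delta/l,\epsilon^2)$. Run the algorithm with $\hat P$ and clip $\hat f$ to $[-1,1]$. With probability at least $1-2\delta$,*
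$$\|\hat f-\eta\|_P\le\|f-\eta\|_P+6\epsilon\quad\text{for all }f\in\mathcal F\text{ with }\sup|f|\le1 .$$

## 4. Why Simpler Dictionaries Fail

A single Gaussian cluster already rules out three natural alternatives.

**Theorem 5.** *Let $P=\gamma$ and $\omega,R>0$. Let $\mathcal D$ be a $(1/2,B)$-dictionary, possibly infinite. Suppose that at least one of the following holds:*

1. *$|\mathcal D|\le e^{d/32}$;*
2. *$\mathcal D$ is orthonormal;*
3. *$\mathcal D$ consists of multiples of functions $k(z,\cdot)$ with $z\in\mathbb R^d$.*

*Then $B\ge c\,e^{c\min(q,d)}$ for an absolute constant $c>0$.*

The first case shows that a size exponential in $d$ cannot be avoided. The second includes the eigenbasis of any one kernel operator or Laplacian, however its elements are selected. The third includes Lasso over kernel functions centered at the unlabeled points. When $q=d$, each has $B=e^{\Omega(d)}$, whereas Theorems 2 and 3 give $B=e^{O(\log^2d)}$.

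## 5. Conclusion

For the marginals considered here, the strategy of Sinha and Belkin survives arbitrary overlap, once the single eigenbasis is replaced by a family of modulated ones. The Laplacian eigenvalues that matter are only of order $\log q$.

The result has limits. It concerns the regression function, and it does not say that every classifier $\mathrm{sign}\,f$ with $f\in\mathcal F$ can be learned this way. The accuracy enters the exponent. We have also not bounded the unlabeled sample size or the numerical cost of computing the eigenfunctions.

We do not know whether $B$ can be polynomial in $q$. For the elements of Theorem 3, this would imply that the $n\times n$ determinant has real Waring rank $n^{\Omega(n)}$. Indeed, rank $r$ makes the determinant a limit of sums of $r(n+1)$ exponentials. Its Gaussian norm is $\sqrt{n!}$, while by Hadamard's inequality its inner product with any normalized complex exponential has modulus at most one.

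## Appendix

For $w\in\mathbb C^d$ write $E_w(u)=\exp(w\cdot u-w\cdot w/2)$. With $h_\alpha$ the orthonormal Hermite polynomials,
$$E_w=\sum_\alpha\frac{w^\alpha}{\sqrt{\alpha!}}h_\alpha,\qquad\langle E_w,E_{w'}\rangle_\gamma=e^{w\cdot\overline{w'}}. \tag{8}$$

### A.1 Proof of Lemma 1

It suffices to show $\|Tg\|_\mu\le R_1\|g\|_\mu$ on $L$, where $T=t\cdot\nabla$ and $t\in\mathbb C^d$ is a unit vector. The measure $\nu$ is a mixture of translates of $\gamma$, and $L$ is translation invariant. We may therefore take $\mu=\gamma$.

In $L^2(\gamma)$ the adjoint is $T^*=\bar t\cdot(u-\nabla)$, and $\|T^*g\|^2=\|Tg\|^2+\|g\|^2$. Apply Gram–Schmidt to the $e_j$ to obtain $g_1,g_2,\dots$. The matrix $T_{jm}=\langle Tg_m,g_j\rangle$ is upper triangular with diagonal entries $t\cdot a_j$. By Bessel's inequality,
$$\sum_m|T_{jm}|^2\le\|T^*g_j\|^2=1+\sum_m|T_{mj}|^2 .$$
Summing over $j\le n$ and cancelling gives $\sum_{j\le n<m}|T_{jm}|^2\le n$. Summing over $n<q$ shows that the strictly upper triangular part has Frobenius norm at most $q$. The diagonal part has operator norm at most $R/\omega$. ∎

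### A.2 Proof of Lemma 2

Let $\Gamma_{jm}=\mathbb E\,e^{(a_j+a_m)\cdot U_0}$ and $\tilde c_j=c_je^{|a_j|^2}$. For $0\le t\le1$ and $\zeta\in\mathbb C^d$, define
$$F(t,\zeta)=\sum_{j,m}\tilde c_j\tilde c_m\Gamma_{jm}\exp\big((2-t)\,a_j\cdot a_m+a_j\cdot\zeta+a_m\cdot\bar\zeta\big).$$
Step 2 below shows that $F>0$. Write $\partial_i,\bar\partial_i$ for the complex derivatives in $\zeta_i$, and set
$$W=\sum_i\big(\partial_i\bar\partial_iF-|\partial_iF|^2/F\big),\qquad\mathcal L=\partial_t+\sum_i\partial_i\bar\partial_i .$$
Gaussian integration gives
$$F(0,0)=\mathbb E\,h(U+V)^2,\qquad F(1,\zeta)=\|g_\zeta\|_\nu^2,\qquad W(1,\zeta)=v_\nu(g_\zeta).$$

*Step 1: $W$ decreases on average.* Let $\zeta_t$ be complex Brownian motion started at $0$, with $\mathbb E|\zeta_{t,i}|^2=t$. Its space-time generator is $\mathcal L$, and $\mathcal LF=0$. Thus $F$, $\partial_iF$ and $\partial_i\bar\partial_iF$ are martingales along $(t,\zeta_t)$. Since $(x,y)\mapsto|x|^2/y$ is convex for $y>0$, the function $t\mapsto\mathbb EW(t,\zeta_t)$ is nonincreasing. It is therefore enough to prove
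$$\int_0^1\mathbb EW(t,\zeta_t)\,dt\le F(0,0)\log q. \tag{9}$$

*Step 2: a matrix entropy.* For $0<r\le1/2$, define the matrices
$$G_{jm}=e^{r\,a_j\cdot a_m},\qquad Q_{jm}=\tilde c_j\tilde c_m\Gamma_{jm}\exp\big((2-t-r)\,a_j\cdot a_m+a_j\cdot\zeta+a_m\cdot\bar\zeta\big).$$
By Equation 8, $(e^{r'a_j\cdot a_m})_{jm}$ is positive definite for every $r'>0$, since distinct exponentials are linearly independent. The matrix $\Gamma$ is positive semidefinite with positive diagonal. So $G$ is positive definite, and by the Schur product theorem so is $Q$. Put
$$\rho=G^{1/2}QG^{1/2},\qquad S=F\log F-\mathrm{tr}(\rho\log\rho).$$
We have $\mathrm{tr}\,\rho=F$. Hence $S/F$ is the entropy of the eigenvalues of $\rho/F$, and
$$0\le S\le F\log q. \tag{10}$$

*Step 3: derivatives of $S$.* Let $A_i$ be the diagonal matrix of the $i$-th coordinates of the $a_j$, and let $T_i=G^{1/2}A_iG^{-1/2}$. Then
$$\partial_i\rho=T_i\rho,\qquad\bar\partial_i\rho=\rho T_i^*,\qquad\partial_i\bar\partial_i\rho=T_i\rho T_i^*,\qquad\mathcal L\rho=0 .$$
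At a given point, take an orthonormal eigenbasis of $\rho$ with eigenvalues $p_j$. In this basis put
$$M_{jm}=\sum_i|(T_i)_{jm}|^2,\qquad \ell_{jm}=\frac{\log p_j-\log p_m}{p_j-p_m},$$
with $\ell_{jm}=1/p_j$ when $p_j=p_m$. The second derivative of $\mathrm{tr}(\rho\log\rho)$ in directions $X,Y$ is $\sum_{j,m}\ell_{jm}X_{jm}Y_{mj}$. Since $\mathcal L\rho=0$ and $\mathcal LF=0$, only second-order terms remain in $\mathcal LS$:
$$\mathcal LS=\sum_i\frac{|\partial_iF|^2}{F}-\sum_{j,m}M_{jm}\,p_m^2\,\ell_{jm}. \tag{11}$$

Next we differentiate in $r$. The function $F$ does not depend on $r$, and $\rho$ is similar to $GQ$. From $\partial_rG=\sum_iA_iGA_i$ and $\partial_rQ=-\sum_iA_iQA_i$ we get
$$G^{-1/2}\,\partial_r(GQ)\,G^{1/2}=\sum_i\big(T_i^*T_i\rho-T_i\rho T_i^*\big).$$
This matrix has trace zero. Taking its trace against $-\log\rho$ gives
$$\partial_rS=\sum_{j,m}M_{jm}\,p_m\,(p_j-p_m)\,\ell_{jm}. \tag{12}$$

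Combining Equations 11 and 12,
$$\mathcal LS-\tfrac12\partial_rS=\sum_i\frac{|\partial_iF|^2}{F}-\sum_{j,m}M_{jm}\,p_m\,\frac{p_j+p_m}{2}\,\ell_{jm}.$$
The logarithmic mean is at most the arithmetic mean, so $(p_j+p_m)\ell_{jm}/2\ge1$. Also $\sum_{j,m}M_{jm}p_m=\sum_i\partial_i\bar\partial_iF$. Therefore
$$\mathcal LS-\tfrac12\partial_rS\le-W .$$

*Step 4: integration.* Follow the path $r=(1-t)/2$ up to a time $t_0<1$. Along it the eigenvalues of $\rho$ lie between $C^{-1}e^{-C|\zeta|}$ and $Ce^{C|\zeta|}$ for some finite $C$. So $S$ is smooth, and its first two derivatives grow at most exponentially in $|\zeta|$. Itô's formula and Equation 10 give
$$\int_0^{t_0}\mathbb EW\,dt\le S\big|_{t=0,\,\zeta=0}-\mathbb E\,S\big|_{t=t_0}\le F(0,0)\log q .$$
Letting $t_0\to1$ proves Equation 9. ∎

### A.3 Proof of Lemma 3

Put $\theta=\epsilon^2/12$, so that $2(\log q+1)/\lambda=\theta$. The function
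$$H(u,v)=h(u+v)=\sum_jc_je_j(u)e_j(v)$$
is a unit vector of $L^2(\nu)\otimes L^2(\gamma)$.

*The first factor.* Write $g=g_\zeta=\sum_jX_je_j$. Then $\mathbb EX_j\overline{X_m}=c_jc_m\langle e_j,e_m\rangle_\gamma$. So for every bounded operator $A$ on $L^2(\nu)$,
$$\mathbb E\|Ag\|^2=\|(A\otimes I)H\|^2. \tag{13}$$
In particular $\mathbb E\|g\|^2=1$. Let $\tilde g$ be the point nearest to $g$ with $\|\tilde g\|_{\mathcal A}\le b\|g\|$. Adequacy and Lemma 2 give $\mathbb E\|g-\tilde g\|^2\le\theta$.

Define the finite-rank operator $C\phi=\mathbb E[\langle\phi,\tilde g\rangle\tilde g]$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\theta/q$. Since $\dim L\le q$, the eigenvalues of $C$ after the $q$ largest sum to at most $\mathbb E\,\mathrm{dist}(\tilde g,L)^2\le\theta$. Hence $\mathbb E\|(I-\Pi)\tilde g\|^2\le2\theta$. By Equation 13,
$$\|((I-\Pi)\otimes I)H\|^2\le(\sqrt\theta+\sqrt{2\theta})^2\le6\theta .$$
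A unit vector $\phi$ in the range of $\Pi$ satisfies $\phi=\mathbb E[\langle C^{-1}\phi,\tilde g\rangle\tilde g]$. By Cauchy–Schwarz,
$$\|\phi\|_{\mathcal A}\le b\,\langle C^{-1}\phi,\phi\rangle^{1/2}\le b\sqrt{q/\theta}.$$

*The second factor.* Use instead
$$g'=\sum_jc_je^{a_j\cdot U_0}e^{|a_j|^2/2+a_j\cdot\zeta}e_j ,$$
with $U_0$ and $\zeta$ independent. Its coefficients have second moments $c_jc_m\langle e_j,e_m\rangle_\nu$, so Equation 13 holds for the second factor. Condition on $U_0$ and apply Lemma 2 to $h(U_0+\cdot)$, with $\gamma$ in place of $\nu$. Averaging gives $\mathbb Ev_\gamma(g')\le\log q$. The argument above then yields a projection $\Pi'$ on $L^2(\gamma)$ with the same two properties, for $\mathcal A'$ and $b'$.

*Assembly.* Let $H'=(\Pi\otimes\Pi')H$. Then $\|H-H'\|^2\le6\theta+6\theta=\epsilon^2$. The tensor $H'$ has rank at most $q$ and norm at most one. Its singular values thus sum to at most $\sqrt q$, and its singular vectors lie in the ranges of $\Pi$ and $\Pi'$. So $H'$ is a combination of products $\phi\otimes\psi$, with $\phi\in\mathcal A$ and $\psi\in\mathcal A'$, of $\ell_1$ norm at most $q^{3/2}bb'/\theta$.

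Now take the conditional expectation given $U+V$, and then the real part. Both operations fix $H$ and do not increase the error. Splitting into real and imaginary parts costs a factor $\sqrt2$ in $\ell_1$ norm, and $12\sqrt2\le17$. ∎

### A.4 Proof of Theorem 2

Let $g\in L$ be nonzero and $\mu\in\{\nu,\gamma\}$. By Lemma 1, some $w\in\mathcal W$ is within distance one of $w(g)$. Put $G=\|e^{w\cdot u}\|_\mu\,e^{-w\cdot u}g$. By Equation 6,
$$\|G\|_{\mu_w}=\|g\|_\mu,\qquad\|\nabla G\|^2_{\mu_w}\le v_\mu(g)+\|g\|_\mu^2 .$$
Projecting $G$ onto the spectral interval $[0,\lambda]$ leaves a squared error of at most $\|\nabla G\|_{\mu_w}^2/\lambda$. By Cauchy–Schwarz, $\mathcal A_\nu$ is $\sqrt N$-adequate and $\mathcal A_\gamma$ is $(d+1)^{\lambda/2}$-adequate. Neither set depends on $h$. Apply Lemma 3 and the isometry $J$. The size bound follows by counting the pairs $(\phi,\psi)$. ∎

### A.5 Proof of Lemma 4

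Multiplying a mixture by a Gaussian or exponential factor changes its weights and preserves both properties in Assumption 2. The scaling factor in Equation 1 is at most $\sqrt2/\sigma$. Hence $\nu_w$ is a mixture of at most $K$ laws of the form $Y+\xi+2\,\mathrm{Re}\,w$, with $Y$ independent of $\xi$. There are two cases.

- $Y$ is strongly log-concave at scale $\sqrt2s$. By Theorem 1, $Y+\xi$ is a $\sqrt{1+2s^2}$-Lipschitz image of the standard Gaussian on $\mathbb R^{2d}$.
- $Y$ lies in a ball of radius $1/\sqrt2$. The negative log-density of $Y+\xi$ has Hessian $I-\mathrm{Cov}(Y\mid Y+\xi)\succeq I/2$. By Theorem 1, $Y+\xi$ is a $\sqrt2$-Lipschitz image of a standard Gaussian.

So $\nu_w$ is a mixture, with weights $\pi_i$, of images of the standard Gaussian on $\mathbb R^{2d}$ under $\sqrt3s$-Lipschitz maps $\Phi_i$. Let $m=\lfloor3s^2\lambda\rfloor$, and let $\Pi_m$ project onto polynomials of degree at most $m$. The Hermite expansion gives
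$$\sum_i\pi_i\|(I-\Pi_m)(G\circ\Phi_i)\|^2\le\frac{3s^2}{m+1}\|\nabla G\|_{\nu_w}^2 .$$
This holds for smooth compactly supported $G$, and by density on all of $H^1(\nu_w)$.

If $G\ne0$ and every $\Pi_m(G\circ\Phi_i)$ vanishes, it follows that $\|\nabla G\|^2>\lambda\|G\|^2$. The map $G\mapsto(\Pi_m(G\circ\Phi_i))_i$ is therefore injective on the spectral subspace of $[0,\lambda]$. That subspace has dimension at most $K\binom{2d+m}{m}\le K(2d+1)^m$. ∎

### A.6 Proof of Theorem 3

*One Gaussian.* The measure $k(0,\cdot)^2P/Z$ is Gaussian with covariance at most $\omega^2I/2$. An affine change of variables turns it into $N(0,2I)$. This gives Equations 1 and 2 with $U_0=0$, $\nu=\gamma$, and exponents that still satisfy $|a_j|\le R/\omega$.

Put $b=(eq)^{\lambda/2}$. Let $\mathcal A$ consist of the normalized $E_w$, with $w$ in a $1/(b\sqrt\lambda)$-net of the ball of radius $R_1+\sqrt\lambda$ in $\mathbb C^d$. We claim that $\mathcal A$ is $b$-adequate.

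Let $g\in L$ be a unit vector and $w_0=w(g)$. The operator
$$(\mathcal UG)(u)=e^{w_0\cdot u}\,G(u-2\,\mathrm{Re}\,w_0)\big/\|e^{w_0\cdot u}\|_\gamma$$
is unitary on $L^2(\gamma)$ and sends $E_\zeta$ to a multiple of $E_{w_0+\zeta}$. The function $G=\mathcal U^{-1}g$ has $\|\nabla G\|^2=v_\gamma(g)$. Since $w_0$ lies in the complex span of the $a_j$, the function $G$ depends on at most $q$ orthonormal coordinates. Expand $G=\sum_\alpha G_\alpha h_\alpha$ in those coordinates. Its truncation $G_0$ to $|\alpha|\le\lambda$ satisfies $\|G-G_0\|^2\le v_\gamma(g)/\lambda$.

Let $\zeta$ be uniform on the torus $|\zeta_i|^2=\lambda/q$ in the same coordinates. By Equation 8,
$$G_0=\mathbb E[\Phi(\zeta)E_\zeta],\qquad\Phi(\zeta)=\sum_{|\alpha|\le\lambda}G_\alpha\sqrt{\alpha!}\,\zeta^{-\alpha}.$$
Here $\alpha!\le\lambda^{|\alpha|}$, so $\mathbb E|\Phi|^2\le q^\lambda$. Also $\|E_\zeta\|\le e^{\lambda/2}$. By Lemma 1, $\mathcal UG_0$ is therefore an integral of normalized exponentials $E_w$, $|w|\le R_1+\sqrt\lambda$, against a complex measure of total variation at most $b$.

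By Equation 8, the normalized $E_w$ and $E_{w'}$ are within distance $|w-w'|$ after adjusting a phase. Rounding to the net thus adds an error of at most $1/\sqrt\lambda$. The total squared error is at most $2(v_\gamma(g)+1)/\lambda$, which proves the claim.

Apply Lemma 3 with $\mathcal A'=\mathcal A$. Since $U+V$ and $U-V$ are independent, $E_w\star E_{w'}$ is a multiple of $e^{(w+w')\cdot x/2}$. The elements therefore have the stated form, and the volume bound for nets gives their number.

*Mixtures.* Let $P=\sum_i\pi_iP_i$ with $\pi_i>0$. For each element $D$ of the dictionary of $P_i$, include $\pi_i(x)D(x)/\sqrt{\pi_i}$, which has $L^2(P)$ norm at most one. Let $\tilde f_i$ approximate $f$ under $P_i$, and put $\tilde f=\sum_i\pi_i(x)\tilde f_i$. By Jensen's inequality,
$$\|f-\tilde f\|_P^2\le\sum_i\pi_i\|f-\tilde f_i\|^2_{P_i}\le\epsilon^2\|f\|_P^2 .$$
The $\ell_1$ bound follows from $\sum_i\sqrt{\pi_i}\|f\|_{P_i}\le\sqrt K\|f\|_P$. ∎

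### A.7 Proofs of Theorem 4 and Corollary 2

The variable $yD(x)$ has mean $\langle\eta,D\rangle$ and variance at most one. Let $\Delta=\epsilon^2/4B$. By Chebyshev's inequality, each block average errs by more than $\Delta$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all medians are within $\Delta$ with probability at least $1-\delta$.

On this event the objective in Equation 5 is within $2B\Delta$ of $\|f_\alpha-\eta\|^2-\|\eta\|^2$. Hence
$$\|\hat f-\eta\|^2\le\min_{\|\alpha\|_1\le B}\|f_\alpha-\eta\|^2+\epsilon^2 .$$
Given $f\in\mathcal F$, replace it by the multiple of $f$ nearest to $\eta$. This multiple has norm at most one, so some feasible $f_\alpha$ lies within $\epsilon$ of it. Equation 7 follows. The excess classification error is $\mathbb E\big[|\eta|\,\mathbf 1\{\mathrm{sign}\hat f\ne\mathrm{sign}\,\eta\}\big]\le\|\hat f-\eta\|_P$.

For Corollary 2, couple the labeled sample with one that has marginal $\hat P$ and the same conditional law of $y$. They agree with probability at least $1-\delta$. Apply Theorem 4 under $\hat P$, and note that clipping does not increase the error. The norms under $P$ and $\hat P$ of a function bounded by $2$ differ by at most $2\epsilon$. Use this once for $\hat f-\eta$ and once for $f-\eta$. ∎

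### A.8 Proof of Theorem 5

Divide by $k(0,\cdot)$ and rescale so that the reweighted measure is $\gamma$. Then $\mathcal F$ contains every sum of $q$ real exponentials with sufficiently small exponents. Every $f\in\mathcal F$ has $\sup_D|\langle f,D\rangle|\ge\|f\|/2B$, and this passes to the closure of $\mathcal F$. So every unit vector $f$ in the closure is *served* by some $D$, meaning that $|\langle f,D\rangle|\ge1/3B$. Since $B\ge1/2$, we may assume that $\min(q,d)$ is large.

*Cases 1 and 2.* Let $m=\min(q-1,\lfloor d/1000\rfloor)$. For a unit vector $t$, finite differences show that $f_t(x)=h_m(t\cdot x)$ lies in the closure, where $h_m$ is the univariate orthonormal Hermite polynomial. Moreover $\langle f_t,f_{t'}\rangle=(t\cdot t')^m$. Random sign vectors give $M=\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$ in absolute value.

If $18B^2>2^m$ we are done. Otherwise, suppose one element serves $n$ of these $f_t$. Summing them with suitable signs gives
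$$n^2/9B^2\le n+n^22^{-m},$$
so $n\le18B^2$. At least $M/18B^2$ elements must therefore serve. In Case 1 this gives $18B^2\ge Me^{-d/32}$.

In Case 2, the $f_t$ span a space of dimension at most $\binom{d+m}{m}\le e^{d/32}$. Each serving element has a projection of norm at least $1/3B$ onto it. By Bessel's inequality there are at most $9B^2e^{d/32}$ such elements. Hence $162B^4\ge Me^{-d/32}$.

*Case 3.* Let $m=\lfloor q/2\rfloor$. Place $2m$ exponents, equally spaced and with alternating signs, on a circle about the origin in the first two coordinates. As the radius tends to zero, the rescaled sum tends to
$$p(x)=\mathrm{Re}\,(x_1+ix_2)^m,\qquad\|p\|_\gamma^2=2^{m-1}m!.$$
Since $p$ is harmonic, $\langle p,E_w\rangle=\mathbb E\,p(\xi+w)=p(w)$ for real $w$. So
$$\frac{|\langle p,E_w\rangle|^2}{\|E_w\|^2}\le|w|^{2m}e^{-|w|^2}\le m! .$$
The normalized $p$ thus has inner product at most $2^{-(m-1)/2}$ with every element of $\mathcal D$, and $3B\ge2^{(m-1)/2}$. ∎
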